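# SHARP CONVERGENCE RATES OF NORMAL RECTANGLE SUBDIVISIONS FOR SEPARABLE CONCAVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the rate at which the largest distance bisection (**LDB**) of Xue, Xu and Xu, with cuts at the tangent point, closes the gap when a sum of $n$ univariate convex functions is maximized over a polytope. If the functions are Hölder continuous of order $\alpha\in(0,1]$, the gap after $k$ nested cuts is $O(n\rho^{k/n})$, where $\rho+\rho^{1/\alpha}=1$. This ratio is sharp in the worst case. A new bisection point lowers it to $1/4$, which is optimal among rules that cut a rectangle in two. For Lipschitz functions and best bound selection we prove two further results as the tolerance $\epsilon$ tends to zero. The **LDB** algorithm needs $O(\log(1/\epsilon))$ iterations on each fixed problem. The worst case depth of its tree has order $n\log(1/\epsilon)$, while that of ω-subdivision has order $n^2\log(1/\epsilon)$.

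*Mathematics subject classification:* 65K05, 90C26, 90C30.

*Key words:* Branch and bound algorithm, Separable programming, Largest distance bisection, Rate of convergence, ω-subdivision.

## 1. Introduction

Concave costs arise wherever there are economies of scale, and they are often sums of functions of one variable. After a change of sign, minimizing such a cost over a polytope $V$ takes the form

$$\max\Big\{f(x)=\sum_{i=1}^n f_i(x_i)\ \Big|\ x\in V,\ l\le x\le u\Big\}.\qquad(\mathbf{SCP})$$

Throughout, the problem is feasible, $l_i<u_i$, and $f_i$ is convex and continuous on $[l_i,u_i]$.

Falk and Soland (1969) solved separable problems by branch and bound over rectangles [4]. Such a method converges if its subdivision is *normal*, that is, if the gap of the linear relaxation vanishes along nested rectangles (see [5]). Xue, Xu and Xu (2004) introduced the largest distance bisection (**LDB**). Their main result ([12], Theorem 3.5) says that it is normal. It states no rate, and its proof uses Lipschitz constants, which a term such as $-\sqrt{x}$ does not have. Their comparison with ω-subdivision is experimental. Shectman and Sahinidis (1998) obtained a finite exact algorithm with a different rule, which also cuts at the incumbent [11]. Hübner, Gupte and Rebennack (2025) proved convergence for semicontinuous piecewise linear terms [6]. These theorems are also qualitative.

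The closest quantitative results come from two other areas. In one variable, **LDB** is the chord rule for approximating a convex function. Rote (1992) proved that this rule needs $O(\epsilon^{-1/2})$ points for a Lipschitz function [10], which gives $O(\epsilon^{-n/2})$ iterations for (**SCP**). Daskalakis, Diakonikolas and Yannakakis (2016) compared the number of points with the smallest possible number [2]. In the study of the cluster problem, Kannan and Barton (2017) estimated the number of boxes near an optimum from the growth of the objective there [7].

In this paper, we strengthen the theorem of [12] as follows.

1. **LDB** with cuts at the tangent point is normal for all continuous convex terms, with an explicit rate that does not depend on $V$. For Hölder terms of order $\alpha$, the exact worst case ratio per $n$ cuts is the root $\rho_\alpha$ of $\rho+\rho^{1/\alpha}=1$ (Theorem 3.4). For $\alpha<1$ it is smaller than the ratio $2^{-\alpha}$ of exhaustive bisection.
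2. A new bisection point gives the ratio $1/4$ in every Hölder class, and no rule that cuts a rectangle in two does better (Theorem 3.5).
3. For Lipschitz terms and best bound selection, the whole **LDB** algorithm needs $O(\log(1/\epsilon))$ iterations (Theorem 4.3). Smoothness and uniqueness of the optimum are not assumed. The constant depends on the problem, and our estimate of it is at least exponential in $n$.
4. Under the same assumptions and for small $\epsilon$, the worst case depth of ω-subdivision has order $n^2\log(1/\epsilon)$. It exceeds that of **LDB** by a factor of order $n$ (Theorem 3.6).

The theorem of [12] also covers a variant of **LDB** that cuts at the relaxed solution. We show that this variant is not normal as stated, and we repair it.

Section 2 fixes the notation and the algorithm. Section 3 gives the rates of the subdivisions, and Section 4 counts the iterations. Section 5 contains the test problems that prove the lower bounds. Section 6 concludes.

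## 2. A Branch and Bound Algorithm

We scale the variables so that the initial rectangle is $S_0=[0,1]^n$. Let $P=V\cap S_0$, and let $f^*$ be the optimal value. For an interval $I=[a,b]$ of length $|I|$, let $g_i(\cdot\,;I)$ be the affine function that agrees with $f_i$ at $a$ and $b$. Put

$$d_i(x;I)=g_i(x;I)-f_i(x),\qquad D_i(I)=\max_{x\in I}d_i(x;I).$$

The distance $d_i(\cdot\,;I)$ is concave and nonnegative on $I$, and it vanishes at both ends. For a rectangle $S=I_1\times\dots\times I_n$ that meets $V$, put

$$g_S(x)=\sum_i g_i(x_i;I_i),\qquad U(S)=\max_{x\in V\cap S}g_S(x),\qquad D(S)=\max_i D_i(I_i).$$

Let $\bar x(S)$ be any solution of this linear program. The *gap* of $S$ is $\Gamma(S)=U(S)-f(\bar x(S))$. Since $\bar x=\bar x(S)$ is feasible,

$$U(S)-f^*\le\Gamma(S)=\sum_i d_i(\bar x_i;I_i)\le nD(S).\tag{2.1}$$

If $J\subset I$, convexity gives

$$g_i(x;J)\le g_i(x;I),\qquad x\in J.\tag{2.2}$$

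Hence $U$ and $D$ do not increase when a rectangle shrinks.

A subdivision rule cuts a rectangle of positive gap into two parts by a hyperplane $x_s=h$. In a *nested sequence* $S_0\supset S_1\supset\cdots$, each $S_{k+1}$ is a part of $S_k$ that meets $V$. We call $k$ the *depth* of $S_k$.

**Definition 2.1.** (see [5], [12]) *A rule is normal if $\Gamma(S_k)\to0$ along every infinite nested sequence that it generates.*

We measure the regularity of the objective by

$$\mu(t)=\sup\{D_i(I)\mid |I|\le t,\ i=1,\dots,n\}.$$

Since $D_i(I)$ is at most the oscillation of $f_i$ on $I$, we have $\mu(t)\to0$ as $t\to0$. If $|f_i(x)-f_i(y)|\le H|x-y|^\alpha$ for all $i$, where $H>0$ and $0<\alpha\le1$, then

$$\mu(t)\le Ht^\alpha,\qquad 0<t\le1.\tag{2.3}$$

A variable with affine $f_i$ contributes nothing to the gap, and we never cut it. Such variables need not be counted in $n$ in Sections 3 and 5.

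We use the method of [12] in its best bound form.

**Algorithm 1. The Branch and Bound Algorithm**

**Step 0.** *Choose $\epsilon>0$. Set $\mathbf Q=\{S_0\}$ and $\widetilde x=\bar x(S_0)$.*

**Step 1.** *Take $S\in\mathbf Q$ with the largest $U(S)$. If $U(S)-f(\widetilde x)\le\epsilon$, stop.*

**Step 2.** *Cut $S$ by the chosen rule, and replace it in $\mathbf Q$ by its parts that meet $V$.*

**Step 3.** *Solve the linear programs of these parts. Let $\widetilde x$ be the best feasible point found so far, and go to **Step 1**.*

The rectangles in $\mathbf Q$ always cover $P$, so $\widetilde x$ is $\epsilon$-optimal at termination. Every rectangle that is cut satisfies

$$U(S)\ge f^*,\qquad\Gamma(S)>\epsilon.\tag{2.4}$$

Conversely, the algorithm cannot stop while $\mathbf Q$ contains a rectangle with $U(S)>f^*+\epsilon$.

## 3. Normal Rectangle Subdivisions

We recall two classical rules (see [5]) and the rule of [12]. A new rule follows the analysis of **LDB**.

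**Exhaustive bisection**

A longest edge is cut at its midpoint. Under (2.3), this gives $\Gamma(S_k)\le nH2^{-\alpha\lfloor k/n\rfloor}$.

**ω-subdivision**

The index $s$ maximizes $d_i(\bar x_i;I_i)$, and $h=\bar x_s$.

**Algorithm 2. Largest Distance Bisection (LDB)**

**Step 1.** *Choose an index $s$ with $D_s(I_s)=D(S)$.*

**Step 2.** *Let $h$ be the smallest maximizer of $d_s(\cdot\,;I_s)$ on $I_s$.*

This is the tangent point version, called Meth2 in [12]. The choice of the smallest maximizer matters only in Section 4.

We first study one variable and omit its index. For $I=[a,b]$ with $D(I)>0$, put

$$p=d'(a+;I),\qquad q=-d'(b-;I),\qquad E(I)=\frac{|I|}{1/p+1/q}.\tag{3.1}$$

These numbers are positive and may be infinite. The number $E(I)$ is the height of the triangle formed by $I$ and the two end tangents of $d$. If $D(I)=0$, put $E(I)=0$. At a maximizer $h$, concavity gives

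$$h-a\ge D(I)/p,\qquad b-h\ge D(I)/q,\tag{3.2}$$

so $D(I)\le E(I)$.

It is classical that the chord rule reduces the area of this triangle by a factor of at least four (see [2]), and the upper bound for Lipschitz terms can be derived from that fact. For the other classes we follow the height and the area together.

**Lemma 3.1.** *Let $I'$ be either part of $I$ under **LDB**. Then $E(I')\le D(I)$. If $E(I)<\infty$ and $z=D(I)/E(I)$, then*

$$E(I')\le zE(I),\qquad E(I')|I'|\le z(1-z)E(I)|I|.\tag{3.3}$$

*Proof.* By symmetry take $I'=[a,h]$, and assume $D(I')>0$, since otherwise there is nothing to prove. Write $D=D(I)$ and $c=D/|I'|$. Then $d(x;I')=d(x;I)-c(x-a)$. As $d'(h-;I)\ge0$, the slopes (3.1) of $I'$ satisfy $p'=p-c$ and $q'\le c$. Therefore

$$E(I')\le\frac{|I'|}{1/(p-c)+1/c}=D\Big(1-\frac cp\Big)\le D.$$

Multiplying by $|I'|$ and using $|I'|\le|I|-D/q$ from (3.2), we obtain

$$E(I')|I'|\le D\Big(|I'|-\frac Dp\Big)\le D\Big(|I|-\frac Dp-\frac Dq\Big)=D|I|\Big(1-\frac D{E(I)}\Big).$$

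This proves (3.3). ∎

The next lemma says that the distance can fall slowly only if the length falls quickly.

**Lemma 3.2.** *Let $J_0\supset J_1\supset\dots\supset J_{j+1}$ be obtained by successive **LDB** cuts, and let $1/2\le\rho<1$. Then*

$$D(J_{j+1})\le\rho^jD(J_0)\qquad\text{or}\qquad|J_{j+1}|\le(1-\rho)^j|J_0|.$$

*Proof.* Put

$$\Phi(I)=E(I)^\rho|I|^{1-\rho}=E(I)^{2\rho-1}\big(E(I)|I|\big)^{1-\rho}.$$

By Lemma 3.1, $E(J_t)$ is finite for $t\ge1$, and $\Phi(J_1)\le D(J_0)^\rho|J_0|^{1-\rho}$. Since $2\rho-1\ge0$, (3.3) shows that each later cut multiplies $\Phi$ by at most

$$z^{2\rho-1}\big(z(1-z)\big)^{1-\rho}=z^\rho(1-z)^{1-\rho}\le\rho^\rho(1-\rho)^{1-\rho}.$$

Consequently

$$D(J_{j+1})^\rho|J_{j+1}|^{1-\rho}\le\Phi(J_{j+1})\le\big(\rho^jD(J_0)\big)^\rho\big((1-\rho)^j|J_0|\big)^{1-\rho},$$

and the two asserted inequalities cannot both fail. ∎

**Lemma 3.3.** *Suppose that the index is always chosen by **Step 1** of Algorithm 2. Then $D(S_k)\le D_i(I)$ for some $i$ and some interval $I$ obtained from $[0,1]$ by $\lfloor k/n\rfloor$ successive cuts of the variable $i$.*

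*Proof.* Apply **Step 1** to each of $S_0,\dots,S_k$. Some index $i$ is chosen at least $\lfloor k/n\rfloor+1$ times. Let $S_t$ be the rectangle at which it is chosen for the $(\lfloor k/n\rfloor+1)$th time, and let $I$ be its $i$th edge. Then $D(S_k)\le D(S_t)=D_i(I)$. ∎

We can now prove the main theorem. Let $\rho_\alpha\in[1/2,1)$ be the root of $\rho+\rho^{1/\alpha}=1$. Thus $\rho_1=1/2$ and $\rho_{1/2}=(\sqrt5-1)/2$.

**Theorem 3.4.** *Let $S_k$ be a nested sequence generated by Algorithm 2.*

*(i) If $j=\lfloor k/n\rfloor-1\ge0$ and $1/2\le\rho<1$, then*

$$\Gamma(S_k)\le n\max\big\{\rho^j\mu(1),\ \mu\big((1-\rho)^j\big)\big\}.$$

*In particular, Algorithm 2 is normal for all continuous convex $f_i$.*

*(ii) If (2.3) holds, then for all $k\ge0$,*

$$\Gamma(S_k)\le nH\rho_\alpha^{\lfloor k/n\rfloor-1}.\tag{3.4}$$

*(iii) The ratio $\rho_\alpha$ is sharp. For each $0<r<\rho_\alpha$ there are convex $f_i$, Hölder continuous of order $\alpha$, and $c>0$ such that, for every $K$, some polytope $V$ has a nested sequence with $\Gamma(S_{nK})\ge cnr^K$.*

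*Proof.* Apply Lemma 3.2 to the interval given by Lemma 3.3, and use (2.1). This gives (i). For $k\ge n$, (ii) follows because $(1-\rho_\alpha)^\alpha=\rho_\alpha$. For $k<n$ it follows from $\Gamma(S_k)\le nH$. Part (iii) is proved by Problem 1 in Section 5. ∎

A better ratio is obtained by moving the bisection point. Assume (2.3), and put $\gamma=\alpha/2$ and $W(t)=\min\{t,1-t\}^{\gamma-1}$. Let $\nu_s$ be the second derivative of $f_s$, a nonnegative measure on $(0,1)$. For $I=[a,b]$ define

$$M(I)=\int_a^bW(t)\,dt,\qquad N_s(I)=\int_{(a,b)}\frac{\nu_s(dt)}{W(t)}.$$

The proof below shows that both are finite, and that $N_s(I)>0$ when $D_s(I)>0$.

**Algorithm 3. Balanced Bisection**

**Step 1.** *Choose an index $s$ with $D_s(I_s)=D(S)$.*

**Step 2.** *Let $h$ be a median of the following probability measure on the interior of $I_s$:*

$$\frac{W(t)\,dt}{2M(I_s)}+\frac{\nu_s(dt)}{2N_s(I_s)W(t)}.$$

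This rule mixes the interval bisection and the slope bisection studied in [10]. The idea of controlling position and slope together goes back to Dudley [3], and the weight $W$ plays the role of a graded mesh (see [8]).

**Theorem 3.5.** *If (2.3) holds, every nested sequence generated by Algorithm 3 satisfies*

$$\Gamma(S_k)\le128\,\alpha^{-2}nH\,4^{-\lfloor k/n\rfloor}.$$

*Conversely, for every $k$ there is a problem with $n$ quadratic variables and one linear variable, satisfying (2.3) with $H=1$, on which every rule has a nested sequence with $\Gamma(S_k)\ge\frac19\,4^{-k/n}$.*

*Proof.* We omit the index. The distance has the usual Green function representation

$$d(x;I)=\int_{(a,b)}\frac{(\min\{x,t\}-a)(b-\max\{x,t\})}{b-a}\,\nu(dt).\tag{3.5}$$

The kernel is at most $\min\{t-a,b-t\}$. Also $W\ge W(t)$ on at least one of $(a,t)$ and $(t,b)$, so $\min\{t-a,b-t\}\le M(I)/W(t)$. Hence $D(I)\le M(I)N(I)$.

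Let $\tau=2^{-j-2}$ with $j\ge0$. Taking $I=[0,4\tau]$ and $x=2\tau$ in (3.5) gives $\frac\tau2\nu([\tau,2\tau])\le H2^{-j\alpha}$. Since $1/W\le(2\tau)^{1-\gamma}$ on $[\tau,2\tau]$, this interval contributes at most $4H2^\gamma2^{-j\gamma}$ to $N([0,1])$. The same holds for its mirror image about $1/2$. Summing over $j$ and using $1-2^{-\gamma}\ge\gamma/2$, we get $N([0,1])\le16H2^\gamma/\gamma$. As $M([0,1])=2^{1-\gamma}/\gamma$,

$$M([0,1])N([0,1])\le128H/\alpha^2.$$

Because $h$ is a median and $N$ ignores endpoints, each part $I'$ of $I$ satisfies

$$\frac{M(I')}{M(I)}+\frac{N(I')}{N(I)}\le1.$$

Thus $M(I')N(I')\le M(I)N(I)/4$. The upper bound now follows from Lemma 3.3 and (2.1). The converse is proved by Problem 2 in Section 5. ∎

Finally we consider cuts at the relaxed solution. They may remove very thin slices, so the lengths of the edges are not enough to measure progress. We show that repeated thin cuts on one side must lower the bound $U$.

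**Theorem 3.6.** *Assume (2.3), and suppose that every cut is made at $h=\bar x_s$ with an index satisfying*

$$d_s(\bar x_s;I_s)\ge\Gamma(S)/n,\tag{3.6}$$

*as in ω-subdivision. Then the depth $k$ of every rectangle cut by Algorithm 1 satisfies*

$$k\le n\Big(3+\frac1\alpha\log_2\frac{nH}\epsilon+8n\ln\frac{2nH}\epsilon\Big).$$

*Conversely, let $n$ be even and $\epsilon<1/6$. There is a problem with $n$ quadratic variables and one linear variable, satisfying (2.3) with $H=1$, on which ω-subdivision reaches a depth of at least $\frac{n^2}{12}\ln\frac1{6\epsilon}$.*

*Proof.* Let $S_0\supset\dots\supset S_k$ all be cut, and put $e_t=U(S_t)-f^*+\epsilon$. This sequence does not increase. By (2.1) and (2.4),

$$\epsilon\le e_t\le2\Gamma(S_t)\le2nH.\tag{3.7}$$

Fix $i$, and consider the steps $t<k$ that cut the $i$th edge. Call such a step *left* or *right* according to the part retained in $S_{t+1}$. Call it *thin* if more than half of the edge is retained.

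By (3.6), an edge $I$ that is cut satisfies $H|I|^\alpha>\epsilon/n$. Hence at most $1+\alpha^{-1}\log_2(nH/\epsilon)$ steps are not thin.

Let $t<t'$ be consecutive left steps, with $t'$ thin. Suppose that step $t$ reduces $[a,b]$ to $[a,h]$. At step $t'$ the edge is $[a',h]$ with $a'\ge a$, so $y=\bar x(S_{t'})$ satisfies $y_i>(a'+h)/2\ge(a+h)/2$. Therefore

$$g_{S_t}(y)-g_{S_{t+1}}(y)=d_i(h;[a,b])\,\frac{y_i-a}{h-a}\ge\frac{\Gamma(S_t)}{2n}\ge\frac{e_t}{4n}.$$

By (2.2), $U(S_{t'})\le g_{S_{t+1}}(y)$. Also $g_{S_t}(y)\le U(S_t)$. Thus

$$e_{t'}\le\Big(1-\frac1{4n}\Big)e_t.$$

The ranges $(t,t']$ of different pairs are disjoint. By (3.7) there are at most $4n\ln(2nH/\epsilon)$ pairs, and hence at most $1+4n\ln(2nH/\epsilon)$ thin left steps. The same bound holds for thin right steps. Summing over $i$ gives the upper bound. The converse is proved by Problem 3 in Section 5. ∎

## 4. The Number of Iterations

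A tree of logarithmic depth may still have a number of nodes that is a power of $1/\epsilon$. We show that this does not happen for **LDB** on a fixed problem with Lipschitz terms.

In this section every $f_i$ has Lipschitz constant $H$, and $L=2H$. Distances are taken in the maximum norm, and $X^*$ is the optimal set. The first lemma is a sharpness property of the type studied in [1].

**Lemma 4.1.** *The set $X^*$ is a union of faces of $P$, and each $f_i$ is affine on the projection of each of these faces to the $i$th axis. There is $\kappa>0$ such that*

$$f^*-f(x)\ge\kappa\,\mathrm{dist}(x,X^*),\qquad x\in P.$$

*Proof.* A convex function that attains its maximum over a convex set at a relative interior point is constant on that set ([9], Theorem 32.1). So $X^*$ is a union of faces. Along a segment in such a face, the convex terms $f_i$ have a constant sum, and hence each is affine.

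Let $c_F$ be the barycenter of a face $F$ of $P$. Let $\kappa$ be the least positive value of $f^*-f(c_F)$, or $1$ if there is none. By barycentric subdivision, $x$ is a convex combination of the points $c_F$ for a chain of faces. Let $\lambda$ be the total weight of the nonoptimal ones. Convexity gives $f^*-f(x)\ge\kappa\lambda$.

If there are optimal points $c_F$ in the chain, they all lie in the largest of their faces, which is contained in $X^*$. Since $P$ has diameter at most $1$, in either case $\mathrm{dist}(x,X^*)\le\lambda$. ∎

Let $T_i$ be the tree of all intervals obtained from $[0,1]$ by applying **Step 2** of Algorithm 2 to $f_i$, as long as the distance is positive. Any two of them are nested or have disjoint interiors.

**Lemma 4.2.** *Let $z\in[0,1]$, $c>0$, $c'=\max\{c,Lc^2\}$ and $0<\eta\le L$. At most $(3+Lc'/4)\log_2(L/\eta)$ intervals $I\in T_i$ satisfy*

$$D_i(I)>\eta,\qquad\mathrm{dist}(z,I)\le cD_i(I).\tag{4.1}$$

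*Proof.* Omit the index and put $A(I)=E(I)|I|$. For an interval $I=[a,b]$ with $D(I)>0$ we have $p+q=f'(b-)-f'(a+)\le L$ and $D(I)\le E(I)\le(p+q)|I|/4$. Hence

$$4D(I)^2/L\le D(I)|I|\le A(I)\le L|I|^2/4.\tag{4.2}$$

So a sequence of intervals satisfying (4.1), in which $A$ falls by a factor of at least four at each step, has at most $\ell=\log_2(L/\eta)$ terms. By (3.3), this applies to every chain of nested intervals. We divide the intervals satisfying (4.1) into three groups.

(a) Those with $z$ in their interior form a chain, so there are at most $\ell$ of them.

(b) Those with $|I|\le c'D(I)$ have $f'(b-)-f'(a+)\ge4/c'$. The minimal ones have disjoint interiors, so there are at most $Lc'/4$ minimal ones. Each member of the group contains a minimal one, so the group has at most $\ell Lc'/4$ members.

(c) The others have $|I|>c'D(I)$ and lie on one side of $z$. Order those on the right of $z$ by nonincreasing $D$, with longer intervals first in case of ties. Let $J$ follow $I$. We claim that $A(J)\le A(I)/4$.

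If they are nested, then $J\subset I$, and (3.3) applies. Otherwise they have disjoint interiors. The left end of $J$ is at most $z+cD(I)<z+|I|$, so it is smaller than the right end of $I$. Hence $J$ lies between $z$ and $I$, and $|J|\le cD(I)$. By (4.2),

$$A(J)\le Lc^2D(I)^2/4\le D(I)|I|/4\le A(I)/4.$$

This proves the claim. The left side is symmetric, so group (c) has at most $2\ell$ members. ∎

**Theorem 4.3.** *Suppose that every $f_i$ has Lipschitz constant $H$. There is a constant $C$, depending on $f$ and $P$ only, such that for $0<\epsilon\le H$, Algorithm 1 with Algorithm 2 stops after at most*

$$C\log_2(2nH/\epsilon)$$

*cuts. The order $\log(1/\epsilon)$ cannot be lowered.*

*Proof.* Let $Z_i$ be the finite set of endpoints of the projections of the optimal faces to the $i$th axis, and put $c=n/\kappa$. Let $S=I_1\times\dots\times I_n$ be cut with index $s$, and put $\delta=D_s(I_s)=D(S)$. By (2.1) and (2.4), $\delta>\epsilon/n$ and $f^*-f(\bar x(S))\le n\delta$. By Lemma 4.1, each $I_i$ is within distance $c\delta$ of one of the projections, say $[z,z']$.

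No cut point of $T_i$ lies in $(z,z')$. Indeed, $f_i$ is affine there, so a distance function with an interior maximizer in $(z,z')$ is constant near it, and that maximizer is not the smallest. Hence $I_i$ contains $z$ or $z'$, or is disjoint from $[z,z']$. In every case

$$\mathrm{dist}(I_i,Z_i)\le c\delta,\qquad i=1,\dots,n.\tag{4.3}$$

By Lemma 4.2, the number of possible pairs $(s,I_s)$ is at most

$$\Big(3+\frac{Lc'}4\Big)\Big(\sum_i\#Z_i\Big)\log_2\frac{nL}\epsilon.\tag{4.4}$$

Fix one pair, and with it $\delta$. The rectangles cut with this pair have disjoint interiors, because a proper descendant of any of them has a shorter $s$th edge.

Every edge of such a rectangle has length at least $\delta/L$. For an edge $[0,1]$ this follows from $\delta\le L/4$. Any other edge $I_i$ is a part of an interval $J$ that was cut at an ancestor $S'$. Then $D_i(J)=D(S')\ge\delta$, and (3.2) applies.

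By (4.3), each of these rectangles therefore contains a cube of side $\delta/L$ whose $i$th edge lies in the $(c+1/L)\delta$-neighborhood of $Z_i$. Comparing volumes, their number is at most

$$\prod_i\big(2(1+cL)\,\#Z_i\big).$$

Multiplying by (4.4) gives the bound. The last assertion is proved by Problem 4 in Section 5. ∎

## 5. Worst Case Tests

In this section we analyze five problems exactly. The first four supply the lower bounds stated above. We write each in its natural coordinates and measure $\mu$ after scaling.

**Problem 1. The ratio of LDB**

Put $\sigma=1-\rho_\alpha$, and let $0<r<\rho_\alpha$. Increasing $r$ slightly if necessary, assume $r\ne\sigma$. Define $\beta$ by $\sigma^\beta=r$. Then $\beta>\alpha$, $\beta\ne1$ and $\sigma+r<1$. The function

$$\psi(x)=\mathrm{sgn}(\beta-1)\,x^\beta-(\beta+1)x$$

is convex and strictly decreasing on $[0,1]$. So is its continuous piecewise linear interpolant $\varphi\ge\psi$ at the points $0$ and $\sigma^j$, $j\ge0$. This interpolant is Hölder continuous of order $\alpha$, since for $t=|x-y|$,

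$$|\varphi(x)-\varphi(y)|\le\varphi(0)-\varphi(t)\le-\psi(t)\le(\beta+2)t^\alpha.$$

On $[0,\sigma^j]$, the distances for $\varphi$ at $\sigma^j,\sigma^{j+1},\sigma^{j+2}$ are

$$0,\qquad|\sigma-r|r^j,\qquad(\sigma+r)|\sigma-r|r^j.$$

The distance is concave and is linear between these points. So $\sigma^{j+1}$ is its only maximizer.

Take all $f_i=\varphi$ and $V=[\sigma^{K+1},1]^n$, and always retain the left part. **LDB** cuts each variable once in each round of $n$ steps, so $S_{nK}=[0,\sigma^K]^n$. Throughout, the relaxed solution is the optimal point $(\sigma^{K+1},\dots,\sigma^{K+1})$. Hence

$$\Gamma(S_{nK})=U(S_{nK})-f^*=n|\sigma-r|r^K.$$

**Problem 2. A bound for all rules**

Given $k$, put $m=\lceil2^{1+k/n}\rceil\le3\cdot2^{k/n}$. Let $f(x,y)=\sum_ix_i^2-y$ on $[0,1]^n\times[0,n]$, so that $\mu(t)=t^2/4$. Mark the points $(x,\sum_ix_i^2)$ with $x\in\{0,1/m,\dots,1\}^n$, and let $V$ be their convex hull. Since $f$ vanishes at the marked points, $f^*=0$.

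At each cut retain a part with at least half of the remaining marked points. For $t\le k$, the rectangle $S_t$ contains at least $2^{-k}(m+1)^n>2^n$ of them. So some coordinate $x_i$ takes three values on these points. A point with the middle value is at least $1/m$ from both ends of the $i$th edge, and there $g_{S_t}\ge1/m^2$. Thus

$$\Gamma(S_t)\ge U(S_t)-f^*\ge\tfrac19\,4^{-k/n},\qquad t\le k.$$

**Problem 3. The depth of ω-subdivision**

Let $n=2m$, and put

$$\lambda=1+\frac3m,\qquad t_j=\frac16\lambda^{-j/m},\qquad\zeta_j=t_j-t_{j+m}=\frac{3t_{j+m}}m.$$

Thus $t_j=\lambda t_{j+m}$ and $0<\zeta_j<1/6$. The variables are $x_i\in[0,1+t_i]$ and $z_i\in[0,1]$ for $0\le i<m$, together with $y\in[0,1]$. The objective is

$$f(x,z,y)=\sum_ix_i^2+\sum_i(z_i^2-z_i)-y.$$

After scaling, $\mu(t)\le(7/6)^2t^2/4\le t$. Define the point $v^j$ as follows, with $t=t_{j+m}$:

- $x_i=1+t$ for $i\equiv j\pmod m$, and the other $x_i$ are $0$;
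- every $z_i$ equals $\zeta_j$;
- $y=t+\lambda t^2/2$.

Let $V$ be the convex hull of $v^0,\dots,v^K$. It lies in the initial rectangle. We have $f^*<1$, because

$$f(v^j)=(1+t)^2-t-\tfrac\lambda2t^2-3t(1-\zeta_j)\le1+t+\tfrac12t^2-\tfrac52t<1.$$

For $k\le K$, let $S_k$ have the original $z$ and $y$ edges. Let its $x_i$ edge be $[0,1+t_{k'}]$, where $k\le k'<k+m$ and $k'\equiv i\pmod m$. We show that ω-subdivision generates this sequence.

The secants of the $z$ terms vanish. So, with $k'\equiv j\pmod m$ and $t=t_{j+m}$,

$$g_{S_k}(v^j)=1+t_{k'}+t_{k'}t-\frac\lambda2t^2\le1+t_{k'}+\frac{t_{k'}^2}{2\lambda}\le1+t_k+\frac{t_k^2}{2\lambda}.$$

Equality holds throughout exactly when $j=k'=k$. Since $v^k\in S_k$, it is the unique relaxed solution.

At $v^k$, the variable $x_i$ with $i\equiv k\pmod m$ has distance $(1+t_{k+m})\zeta_k>\zeta_k$. Each $z_i$ has distance $\zeta_k(1-\zeta_k)<\zeta_k$, and all other distances are zero. Hence ω-subdivision cuts this $x_i$ at $1+t_{k+m}$, and the left part is $S_{k+1}$. Moreover,

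$$U(S_k)-f^*>t_k\ge\tfrac16e^{-12k/n^2}.$$

For $K$ large enough, Algorithm 1 must therefore cut every $S_k$ with $k\le\frac{n^2}{12}\ln\frac1{6\epsilon}$. On the same problem, (3.4) shows that **LDB** cuts only rectangles of depth less than $n(2+\log_2(n/\epsilon))$.

**Problem 4. The number of iterations of LDB**

Let $f(x)=x^2$ on $[0,1]$ and $V=[0,1/3]$. **LDB** cuts at midpoints. The interval of depth $k$ that contains $1/3$ has $U-f^*=\frac29\,4^{-k}$. So at least $\log_4\frac2{9\epsilon}$ cuts are needed.

**Problem 5. LDB with cuts at the relaxed solution**

The variant Meth1 of [12] chooses $s$ by the largest distance and sets $h=\bar x_s$. Let $f(x)=2x_1^2+x_2^2$ on $[0,1]^2$ and $V=[0,1]\times[0,1/2]$. The unique relaxed solution is $(1,1/2)$, with gap $1/4$. Since $D_1=1/2>D_2=1/4$, the cut is $x_1=1$, and one of the two parts is $S_0$ itself.

The gap stays at $1/4$ along this constant sequence, so Meth1 is not normal as stated. If the largest distance is sought only among the indices that satisfy (3.6), then Theorem 3.6 applies, and Algorithm 1 terminates under (2.3).

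Table 1 collects the results on depth. For fixed $n$, $H$ and $\alpha$, it gives the worst case depth under (2.3), divided by $\log_2(1/\epsilon)$, as $\epsilon\to0$. The bound for exhaustive bisection is attained by $f_i=-x^\alpha$ with $V=[2^{-K-1},1]^n$ if $\alpha<1$, and by $f_i=|x-1/3|$ with $V=\{1/3\}^n$ if $\alpha=1$. For ω-subdivision and odd $n\ge3$, we add to Problem 3 a quadratic variable that $V$ fixes at an end of its edge.

Table 1. Worst case depth per binary digit of accuracy

| Bisection rule | General $\alpha$ | $\alpha=1$ | $\alpha=1/2$ | $\alpha=1/4$ |
|---|---|---|---|---|
| ω-subdivision | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Exhaustive | $n/\alpha$ | $n$ | $2n$ | $4n$ |
| **LDB** | $n/\log_2(1/\rho_\alpha)$ | $n$ | $\approx1.44n$ | $\approx2.15n$ |
| Balanced (optimal) | $n/2$ | $n/2$ | $n/2$ | $n/2$ |

## 6. Conclusion

We have replaced the normality of tangent point **LDB** by an explicit rate for all continuous convex terms, with a sharp ratio in each Hölder class. Balanced bisection attains the best ratio that any two-part rectangular rule can have in these classes. For Lipschitz terms and best bound selection, the **LDB** algorithm needs logarithmically many iterations on each fixed problem, and for small tolerances its worst case depth is smaller than that of ω-subdivision by a factor of order $n$.

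This last comparison concerns depth only, and it does not say which rule produces the smaller tree on a given problem. We also leave open whether Theorem 4.3 extends to terms with an infinite slope at an end of their interval.
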